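\documentclass[12pt]{amsart}
\usepackage{amsfonts,amsmath,amssymb,enumerate}
\usepackage[margin=1.1in]{geometry}

\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}{Corollary}[section]
\newtheorem{lem}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{deff}{Definition}[section]
\newtheorem{rem}{Remark}[section]

\newcommand{\dE}{\mathbb{E}}
\newcommand{\dP}{\mathbb{P}}
\newcommand{\dQ}{\mathbb{Q}}
\newcommand{\dR}{\mathbb{R}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\ve}{\varepsilon}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\wh}{\widehat}
\newcommand{\wt}{\widetilde}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Var}{Var}

\begin{document}

\title[Gaussian quadratic functionals without steepness]
{Large deviations and concentration inequalities for Gaussian quadratic functionals without steepness}
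\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We give a necessary and sufficient condition for finitely many linear and quadratic forms of a centered Gaussian process to satisfy a joint large deviation principle with a good rate function. No steepness, stationarity, Markov property or commutation is assumed. The rate function is the inf-convolution of a Legendre transform with the gauge of a limiting joint numerical range, and it need not be convex. For two quadratic forms, it follows that the G\"artner-Ellis formula is correct whenever the limiting cumulant generating function exists and is finite near the origin. For three forms this is false. These results are deduced from two-sided, dimension-free, non-asymptotic inequalities for normalized Gaussian polynomials of degree two, whose errors vanish as long as the number of polynomials is subexponential in the speed.
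\end{abstract}

\maketitle

\section{INTRODUCTION}

Let $(X_t)$ solve the Ornstein-Uhlenbeck equation
\begin{equation}
\label{OU}
dX_t=\theta X_t\,dt+dB_t,\qquad X_0=0,
\end{equation}
and let $S_T=\int_0^TX_t^2\,dt$. Inference on $\theta$ rests on the two quadratic forms $X_T^2$ and $S_T$, since the likelihood is maximal at $(X_T^2-T)/2S_T$. Their joint Laplace transform is explicit. Nevertheless, the G\"artner-Ellis theorem does not give their large deviation principle (LDP), because the limiting cumulant generating function is not steep. The LDP for the estimator was obtained in \cite{FP99} and \cite{BCS12} by changes of probability depending on $T$. Bercu and Richou \cite{BR15}, \cite{BR16} then noticed that, for $\theta<0$, the obstacle disappears if one works with
\begin{equation}
\label{COUPLE}
V_T=\Bigl(\frac{X_T}{\sqrt T},\frac{S_T}{T}\Bigr).
\end{equation}
For $\theta>0$ steepness is lost again, and the lower bound of \cite{BR16} for $V_T$ is restricted to exposed points. The aim of the present paper is to remove this obstacle for Gaussian quadratic forms in general, and to do so by means of non-asymptotic concentration inequalities (CI).

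\medskip
A single quadratic form is well understood. It can be diagonalized, and its LDP is governed by the limiting distribution of the eigenvalues together with the two extreme ones. This goes back to Bryc and Dembo \cite{BD97} and to Bercu, Gamboa and Rouault \cite{BGR97}. Scalar LDP have since been established for Toeplitz forms \cite{BBB07}, harmonic networks \cite{JPS17} and Gauss-Markov chains \cite{ZS22}.

\medskip
Several forms cannot, in general, be diagonalized together. To our knowledge, the available results without steepness need additional structure. Gamboa, Rouault and Zani \cite{GRZ99} treat commuting forms. Ma\"ida, Najim and P\'ech\'e \cite{MNP07} treat weighted sums of independent vectors of fixed dimension. Their work is the closest to ours: the splitting of the rate function between a bulk and outliers, and the possible loss of convexity, both appear there. In their setting, however, the bulk and the outliers are independent by construction. Damak, Hammami and Pillet \cite{DHP19}, who meet a non-steep vector of quadratic forms without this structure, point out after their Theorem 3.5 that they know of no general result giving its LDP.

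\medskip
We start from the following reading of \eqref{COUPLE}. Replacing $X_T^2/T$ by $X_T/\sqrt T$ amounts to producing one part of the deviation by a change of mean, and the other part by a change of covariance. We show that these two mechanisms always suffice, even when there is no distinguished variable such as $X_T$. Our results are the following.
\begin{enumerate}[(1)]
\item A vector of fixed dimension, whose coordinates are linear or quadratic forms of a centered Gaussian process up to additive constants, satisfies an LDP with a good rate function if and only if three objects converge: its mean, the normalized traces of powers of its operators, and its joint numerical range. Theorem \ref{T-MAIN} gives this criterion and the rate function.
\item For two quadratic forms, steepness is never needed. If the limiting cumulant generating function exists and is finite on some non-empty open set, the weak LDP holds with its Legendre transform. The LDP is full if this open set contains the origin. For sums of $n$ independent copies, the same holds for up to $n(n+3)/2$ forms and for no more (Theorem \ref{T-GE}).
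\item For $k$ polynomials of degree two, normalized at speed $T$, the probability of an arbitrary event is bounded from above and from below by the minimal entropy of a Gaussian measure which realizes it. At bounded rates, the errors are of order $(\log(2k)/T)^{1/4}$, with numerical constants (Theorem \ref{T-CI}).
\end{enumerate}

\medskip
The third result is the source of the other two. Inequalities of Hanson-Wright type \cite{HW71}, \cite{La06} give tail exponents only up to multiplicative constants. The theory of nonlinear large deviations \cite{CD16}, \cite{El18} gives the exact exponent for functions whose gradient has low complexity, for which a change of mean is enough. The energy $S_T$ is not of this kind. We use the process of F\"ollmer \cite{Fo85}, \cite{Le13}, and we borrow from Eldan \cite{El18}, \cite{El20} the idea of stopping it at an early time at which the conditional covariance is controlled in Hilbert-Schmidt norm. We then keep this covariance in the variational problem, after truncating its large eigenvalues. The second result also uses the convexity theorems for quadratic maps of Dines \cite{Di41}, Barvinok \cite{Ba95} and Pataki \cite{Pa98}.

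\medskip
Section \ref{S-LDP} contains the LDP, with two illustrations, and Section \ref{S-CI} contains the CI. Elementary tools are collected in Appendix A. The LDP are deduced from the CI in Appendix B. The CI are proved in Appendix C, which depends only on Appendix A.

\section{Large deviations.}
\label{S-LDP}

The parameter $T$ tends to infinity, either through the reals or along a sequence. We write $|z|$ for the maximum norm of $\dR^k$. For a function $f$ on $\dR^k$, we write $f^*$ for its Legendre transform and $f(\Gamma)$ for its infimum over a set $\Gamma$.

\begin{deff}
Let $I:\dR^k\to[0,+\infty]$ be lower semicontinuous. Random vectors $(Z_T)$ satisfy the LDP with rate function $I$ if
$$
\limsup_{T\to\infty}\frac1T\log\dP(Z_T\in F)\le-I(F),\qquad
\liminf_{T\to\infty}\frac1T\log\dP(Z_T\in G)\ge-I(G)
$$
for all closed $F$ and all open $G$. The LDP is weak if the first bound is only required for compact $F$. The function $I$ is good if the sets $\{I\le r\}$ are compact.
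\end{deff}

Let $H$ be a real separable Hilbert space and let $\xi$ be a white noise on $H$. Its coordinates $\xi_i$ in an orthonormal basis are independent standard Gaussian variables. For $b\in H$ and a symmetric Hilbert-Schmidt operator $A$, set
$$
\langle b,\xi\rangle=\sum_ib_i\xi_i,\qquad A[\xi]=\sum_{i,j}A_{ij}(\xi_i\xi_j-\delta_{ij}),
$$
with convergence in $L^2$. These are the general elements of the first and of the second Wiener chaos. We denote by $\|\cdot\|$ the norm of $H$ and the operator norm, and by $\|\cdot\|_2$ the Hilbert-Schmidt norm.

\begin{deff}
A \emph{Gaussian quadratic family} is a family of random vectors of $\dR^k$ with coordinates
\begin{equation}
\label{DEFZ}
Z_{T,j}=m_{T,j}+\frac1{\sqrt T}\langle b_{T,j},\xi\rangle+\frac1TA_{T,j}[\xi],
\end{equation}
where $m_T\in\dR^k$ and where, for some fixed $0\le\ell\le k$, we have $A_{T,j}=0$ if $j\le\ell$ and $b_{T,j}=0$ if $j>\ell$. It is \emph{purely quadratic} if $\ell=0$.
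\end{deff}

The space $H$ and the coefficients may depend on $T$ in any way, so the powers of $T$ in \eqref{DEFZ} are only a convention. Every vector of polynomials of degree two is a linear image of such a vector. The couple \eqref{COUPLE} corresponds to $k=2$ and $\ell=1$.

\subsection{The general case}

For $\lambda\in\dR^k$ and $h\in H$, let
$$
A_T(\lambda)=\sum_{j=1}^k\lambda_jA_{T,j},\qquad
q_T(h)=\bigl(\langle b_{T,j},h\rangle+\langle h,A_{T,j}h\rangle\bigr)_{1\le j\le k}.
$$
We call \emph{joint numerical range} the set
$$
K_T=\bigl\{q_T(h):\|h\|^2\le2\bigr\}.
$$
It is compact, because $q_T$ is weakly continuous on bounded sets. Let $\Delta_r$ be the linear map of $\dR^k$ which multiplies the first $\ell$ coordinates by $\sqrt r$ and the others by $r$. Finally, let
$$
\phi(x)=-x-\frac12\log(1-2x)\quad\text{if }x<\frac12,\qquad\phi(x)=+\infty\quad\text{otherwise},
$$
and give to $\phi(x)/x^2$ the value $1$ at the origin.

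\begin{thm}
\label{T-MAIN}
A Gaussian quadratic family $(Z_T)$ satisfies an LDP with a good rate function if and only if the following three conditions hold.
\begin{enumerate}[(i)]
\item The means $m_T$ converge to some $m\in\dR^k$.
\item For all $\lambda\in\dR^k$ and all integers $p\ge2$, $T^{-1}\tr\bigl(A_T(\lambda)^p\bigr)$ has a finite limit $\kappa_p(\lambda)$.
\item The sets $K_T$ converge in Hausdorff distance to a compact set $K$.
\end{enumerate}
In this case, there is a unique finite positive measure $\mu_\lambda$ with compact support such that $\int x^{p-2}\mu_\lambda(dx)=\kappa_p(\lambda)$ for all $p\ge2$. The rate function is
\begin{equation}
\label{RATE}
I(z)=\inf_{w\in\dR^k}\bigl\{\Phi^*(z-m-w)+J(w)\bigr\},
\end{equation}
where
\begin{equation}
\label{PHIJ}
\Phi(\lambda)=\int\frac{\phi(x)}{x^2}\,\mu_\lambda(dx),\qquad
J(w)=\inf\bigl\{r\ge0:w\in\Delta_rK\bigr\}.
\end{equation}
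\end{thm}

\begin{rem}
The convex function $\Phi^*$ is the cost of a change of covariance. It is insensitive to any $o(T)$ eigenvalues. The function $J$ is the Cameron-Martin cost of a change of mean of size $\sqrt T$, and it depends on the position of individual eigenvectors. If the coefficients do not depend on $T$, then $\Phi=0$ and we recover the classical LDP for a fixed Wiener chaos \cite{Le90}.
\end{rem}

\subsection{The convex case}

Set
$$
L_T(\lambda)=\frac1T\log\dE\bigl[\exp(T\lambda\cdot Z_T)\bigr],\qquad
L(\lambda)=\limsup_{T\to\infty}L_T(\lambda).
$$
For purely quadratic families, we can say exactly when the G\"artner-Ellis formula gives the rate function of Theorem \ref{T-MAIN}.

\begin{cor}
\label{C-CONVEX}
Let $(Z_T)$ be purely quadratic and satisfy (i), (ii) and (iii). Then $L^*$ is the convex envelope $I^{**}$ of $I$, and $I=L^*$ if and only if $K$ is convex.
\end{cor}

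When the number of forms is small, this convexity is automatic. In the next statement the case $n=1$, $k=2$ covers every pair of quadratic forms.

\begin{thm}
\label{T-GE}
Let $Z_T$ be the sum of $n$ independent and identically distributed purely quadratic vectors of $\dR^k$, where
\begin{equation}
\label{THRESHOLD}
k\le\frac{n(n+3)}2.
\end{equation}
Assume that $L_T$ converges in $[-\infty,+\infty]$ on a dense subset of $\dR^k$, and that $L$ is finite on a non-empty open set. Then $(Z_T)$ satisfies the weak LDP with rate function $L^*$. If $L$ is finite near the origin, the LDP is full and $L^*$ is good.

The bound \eqref{THRESHOLD} is optimal. For all $n\ge1$ and $k>n(n+3)/2$, there are such sums for which $L_T$ converges everywhere, $L$ is finite near the origin, and no weak LDP holds.
\end{thm}

\subsection{Two illustrations}

Theorem \ref{T-GE} treats the three regimes of \eqref{OU} at once, from the Laplace transform alone.

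\begin{cor}
\label{C-OU}
For every real $\theta$, the couple \eqref{COUPLE} satisfies the weak LDP with rate function
\begin{equation}
\label{RATEOU}
\cI_\theta(x,y)=\theta+\frac{(1+x^2-2\theta y)^2}{8y}\quad\text{if }y>0,\qquad
\cI_\theta(x,y)=+\infty\quad\text{if }y\le0.
\end{equation}
\end{cor}

For $\theta\le0$, this is the function found in \cite{BR16}. For $\theta>0$, Theorem 2.3 of \cite{BR16} gives an upper bound with the constant $\theta$ on the region $2\theta y>1+x^2$, and \eqref{RATEOU} shows that the true rate is strictly larger there. This could also be deduced from the stable case by Girsanov's formula. Since $\cI_\theta$ is not convex for $\theta>0$, linear coordinates cannot be allowed in Theorem \ref{T-GE}.

\medskip
Our second illustration shows that condition (iii) can be checked without any spectral analysis. Let $B$ be a Brownian motion in $\dR^d$, let $g\in L^1\cap L^2(\dR_+,\dR^{d\times d})$ have Fourier transform $\wh g(\omega)=\int_0^\infty e^{-i\omega t}g(t)\,dt$, and let
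$$
X_t=\int_0^tg(t-s)\,dB_s.
$$
This process need not be Markovian. Symmetric matrices are paired by the trace.

\begin{cor}
\label{C-MA}
The couple $\bigl(T^{-1/2}X_T,\,T^{-1}\int_0^TX_tX_t^\top dt\bigr)$ satisfies the LDP with good rate function $\inf_w\{\Lambda^*(y-w)+J(x,w)\}$. Here
$$
\Lambda(\lambda)=-\frac1{4\pi}\int_\dR\log\det\bigl(\Id-2\,\wh g(\omega)^*\lambda\,\wh g(\omega)\bigr)\,d\omega
$$
if the matrix in brackets is positive definite almost everywhere, and $\Lambda(\lambda)=+\infty$ otherwise. The set $\{J\le r\}$ is the closure of the set of couples $\bigl(f(T),\int_0^Tff^\top dt\bigr)$, where $T>0$, $f=g*h$ and $h\in L^2([0,T],\dR^d)$ satisfies $\|h\|^2\le2r$.
\end{cor}

\begin{proof}
All the results of this section are proved in Appendix B.
\end{proof}

\section{Concentration inequalities.}
\label{S-CI}

In this section $T\ge1$ is fixed, and we omit it from the coefficients. Let $Z$ be the centered vector of $\dR^k$ with coordinates
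$$
Z_j=\frac1{\sqrt T}\langle b_j,\xi\rangle+\frac1TA_j[\xi].
$$
Both terms may now be present in the same coordinate. We assume that, for all $j$,
\begin{equation}
\label{NORM}
\|b_j\|\le1,\qquad\|A_j\|\le1,\qquad\|A_j\|_2^2\le T.
\end{equation}
This can always be achieved by rescaling each coordinate.

\medskip
We call an operator $D$ on $H$ \emph{$\ve$-admissible} if it is symmetric, has finite rank, and has its eigenvalues in $(-1,\ve^{-2}]$. Set
$$
\tau(D)=\frac1T\bigl(\tr(A_jD)\bigr)_{1\le j\le k},\qquad
\psi(x)=\frac12\bigl(x-\log(1+x)\bigr).
$$
If $\xi$ is given the mean $\sqrt Th$ and the covariance $\Id+D$, then $Z$ has mean $q(h)+\tau(D)$. The relative entropy of this Gaussian law is $T\|h\|^2/2+\tr\psi(D)$. We therefore define
\begin{equation}
\label{DEFIEPS}
I_{T,\ve}(z)=\inf\Bigl\{\frac{\|h\|^2}2+\frac1T\tr\psi(D):\ q(h)+\tau(D)=z\Bigr\},
\end{equation}
where $h\in H$ and $D$ is $\ve$-admissible. We denote by $\Gamma^\delta$ the open $\delta$-neighborhood of a set $\Gamma$ for the maximum norm.

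\begin{thm}
\label{T-CI}
Assume \eqref{NORM}. Let $R\ge1$, let
$$
\Bigl(\frac{\log(2k)}T\Bigr)^{1/4}\le\ve\le\frac12,
$$
and set $\delta=150R\ve$. For every Borel set $\Gamma\subset\dR^k$,
\begin{equation}
\label{UPPER}
\dP(Z\in\Gamma)\le2\exp\Bigl(-T\min\bigl\{R,\,I_{T,\ve}(\Gamma^\delta)\bigr\}\Bigr).
\end{equation}
Conversely, if $I_{T,\ve}(\Gamma)\le R$, then
\begin{equation}
\label{LOWER}
\dP(Z\in\Gamma^\delta)\ge\frac12\exp\Bigl(-T\bigl(I_{T,\ve}(\Gamma)+6R\ve\bigr)\Bigr).
\end{equation}
\end{thm}

\begin{proof}
See Appendix C.
\end{proof}

\begin{rem}
The set $\Gamma$ need not be convex, and the dimension of $H$ plays no role. For fixed $R$, the errors can be made to vanish whenever $\log k=o(T)$. This range cannot be enlarged. Indeed, take $H=\dR^N$, $A_j=0$, and let the $b_j$ form a $1/2$-net of the unit sphere with $k\le5^N$. Then $I_{T,\ve}(0)=0$, whereas $|Z|\ge\|\xi\|/(2\sqrt T)$ and Chernoff's bound give
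$$
\dP(|Z|<\delta)\le\bigl(4e\delta^2T/N\bigr)^{N/2}.
$$
If $N$ is proportional to $T$ and $\delta\to0$, this is superexponentially small. We do not claim that the exponent $1/4$ or the numerical constants are optimal.
\end{rem}

\appendix

\section{Gaussian and convexity tools.}

Diagonalizing $A$ gives
\begin{equation}
\label{LAPLACE}
\log\dE\bigl[\exp(A[\xi])\bigr]=\tr\phi(A),\qquad
\Var\bigl(\langle b,\xi\rangle+A[\xi]\bigr)=\|b\|^2+2\|A\|_2^2.
\end{equation}
We have $\phi(x)=\sum_{p\ge2}2^{p-1}x^p/p$ for $|x|<1/2$, and $2\psi(x)=\int_0^xu(1+u)^{-1}du$. Hence, for any $M\ge0$,
\begin{equation}
\label{ELEM}
\phi(x)\le2x^2\quad\text{if }|x|\le\tfrac14,\qquad
x^2\le4(1+M)\psi(x)\quad\text{if }-1<x\le M.
\end{equation}

\begin{lem}
\label{L-MAX}
Let $Y$ be a random vector of $\dR^k$ and let $s,v>0$ satisfy $\dE[\exp(\pm sTY_j)]\le\exp(vs^2T)$ for all $j$. For every event $E$ of positive probability,
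$$
\dE\bigl[\,|Y|\ \big|\ E\,\bigr]\le vs+\frac1{sT}\log\frac{2k}{\dP(E)}.
$$
If the $Y_j$ are centered Gaussian with variances at most $\sigma^2$, then $\dE|Y|\le\sigma\sqrt{2\log(2k)}$.
\end{lem}

\begin{proof}
By Jensen's inequality,
$$
\exp\bigl(sT\,\dE[\,|Y|\mid E]\bigr)\le\frac{\dE[\exp(sT|Y|)]}{\dP(E)}\le\frac{2k\exp(vs^2T)}{\dP(E)}.
$$
In the Gaussian case, take $v=\sigma^2T/2$ and optimize in $s$.
\end{proof}

The next lemma is the rank reduction of Barvinok \cite{Ba95} and Pataki \cite{Pa98}.

\begin{lem}
\label{L-RANK}
Let $A_1,\dots,A_k$ be bounded symmetric operators on $H$, with $k\le n(n+3)/2$. The set of vectors $\bigl(\sum_{i=1}^n\langle h_i,A_jh_i\rangle\bigr)_{1\le j\le k}$ with $\sum_{i=1}^n\|h_i\|^2\le2$ is convex.
\end{lem}

\begin{proof}
Consider the convex set of nonnegative operators $G$ of finite rank with $\tr G\le2$, and the linear map $G\mapsto(\tr(A_jG))_j$. Our set is the image of the operators of rank at most $n$. It suffices to show that any $G$ of rank $r>n$ has the same image as an element of smaller rank.

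The symmetric operators on the range of $G$ form a space of dimension $r(r+1)/2>k$. One of them, say $G'\ne0$, therefore satisfies $\tr(A_jG')=0$ for all $j$. After a change of sign, $\tr G'\le0$, so $G'$ has a negative eigenvalue. For the largest $t>0$ such that $G+tG'\ge0$, this operator has smaller rank, the same image, and trace at most $2$.
\end{proof}

We use freely the following facts from \cite{Ro70}. Pointwise convergence of finite convex functions on $\dR^k$ to a finite limit is locally uniform (Theorem 10.8). A proper lower semicontinuous convex function equals its biconjugate (Theorem 12.2). The Legendre transform of an inf-convolution is the sum of the Legendre transforms, which follows from the definitions and needs no convexity.

\begin{lem}
\label{L-DENSE}
Two convex functions on $\dR^k$ which are finite on a non-empty open set and agree on a dense set have the same Legendre transform.
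\end{lem}

\begin{proof}
Both functions are proper. A point interior to one effective domain is interior to a simplex whose vertices lie in that domain and in the dense set. The two domains thus have the same interior, on which the functions are continuous and hence equal. These values determine the Legendre transform, by Corollary 12.2.2 of \cite{Ro70}.
\end{proof}

\section{Proofs of the LDP.}

\subsection{Sufficiency in Theorem \ref{T-MAIN}}

Assume (i), (ii) and (iii). The maximum of $|w_j|$ over $K_T$ is $\sqrt2\|b_{T,j}\|$ if $j\le\ell$, and $2\|A_{T,j}\|$ otherwise. These norms are therefore bounded for large $T$, and so is $\|A_{T,j}\|_2^2/T$ by (ii). Subtracting $m_T$ and multiplying by a constant, we may assume that $m_T=m=0$ and that \eqref{NORM} holds.

Let $\alpha_i$ be the eigenvalues of $A_T(\lambda)$. The measures
$$
\mu_{T,\lambda}=\frac1T\sum_i\alpha_i^2\,\delta_{\alpha_i}
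$$
are supported by $[-k|\lambda|,k|\lambda|]$ and their moments converge. They thus converge weakly, and their limit is $\mu_\lambda$.

The sets $\Delta_rK_T=\{q_T(h):\|h\|^2\le2r\}$ increase with $r$. So do their limits $\Delta_rK$, which also depend continuously on $r$. Consequently
\begin{equation}
\label{LEVELJ}
\{J\le r\}=\Delta_rK.
\end{equation}

We now compute the cost of a change of covariance by duality. For $0<\ve\le1/2$, let
$$
\cC_{T,\ve}(y)=\inf\Bigl\{\frac1T\tr\psi(D):\ D\text{ is $\ve$-admissible and }\tau(D)=y\Bigr\}.
$$
This function is nonnegative and vanishes at $0$. It is convex, by concavity of $\log\det$. Let
$$
\phi_\ve(x)=\sup\bigl\{xu-\psi(u):-1<u\le\ve^{-2}\bigr\}.
$$
The function $\phi_\ve$ is finite, convex and nonnegative. It coincides with $\phi$ near the origin, and it increases to $\phi$ everywhere as $\ve\downarrow0$. If an $\ve$-admissible $D$ has nonzero eigenvalues $u_i$ with orthonormal eigenvectors $e_i$, Jensen's inequality gives, for $A=A_T(\lambda)$,
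$$
\tr(AD)-\tr\psi(D)=\sum_i\bigl(u_i\langle e_i,Ae_i\rangle-\psi(u_i)\bigr)
\le\sum_i\phi_\ve\bigl(\langle e_i,Ae_i\rangle\bigr)\le\tr\phi_\ve(A).
$$
Equality is approached by operators $D$ which are diagonal in an eigenbasis of $A$. Hence
\begin{equation}
\label{DUAL}
\cC_{T,\ve}^*(\lambda)=\int\frac{\phi_\ve(x)}{x^2}\,\mu_{T,\lambda}(dx)
\ \xrightarrow[T\to\infty]{}\ \Phi_\ve(\lambda):=\int\frac{\phi_\ve(x)}{x^2}\,\mu_\lambda(dx).
\end{equation}
The functions $\Phi_\ve$ are finite and convex, and they increase to $\Phi$ as $\ve\downarrow0$. Thus $\Phi$ is convex and lower semicontinuous. It is also nonnegative, zero at the origin, and finite near the origin. It follows that $\Phi^*$ is a good rate function with $\Phi^*(0)=0$. By \eqref{LEVELJ}, $J$ is good as well. Therefore $I$ is good and the infimum in \eqref{RATE} is attained.

\begin{lem}
\label{L-LIMIT}
Under the above assumptions, the following hold.
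\begin{enumerate}[(a)]
\item For every $\ve\in(0,1/2]$ and every closed set $F$, $\liminf_{T\to\infty}I_{T,\ve}(F)\ge I(F)$.
\item Let $I(z)<\infty$ and $\eta>0$. For every small enough $\ve$, and then every large enough $T$, there is $z_T$ such that $|z_T-z|<2\eta$ and $I_{T,\ve}(z_T)<I(z)+\eta$.
\end{enumerate}
\end{lem}

\begin{proof}
(a) We may assume that the lower limit $c$ is finite. Along a sequence, choose $h_T$ and $y_T$ such that $q_T(h_T)+y_T\in F$ and $\|h_T\|^2/2+\cC_{T,\ve}(y_T)\to c$. For every $\lambda$,
$$
\cC_{T,\ve}(y_T)\ge\lambda\cdot y_T-\cC_{T,\ve}^*(\lambda),
$$
so $(y_T)$ is bounded by \eqref{DUAL}. Along a subsequence, $y_T\to y$, $\|h_T\|^2/2\to r$ and $q_T(h_T)\to w$. Then $w\in\Delta_rK$, $y+w\in F$, and
$$
c\ge r+\lambda\cdot y-\Phi_\ve(\lambda)\ge J(w)+\lambda\cdot y-\Phi(\lambda).
$$
Taking the supremum over $\lambda$ gives $c\ge I(y+w)\ge I(F)$.

(b) Write $z=y+w$ with $I(z)=\Phi^*(y)+J(w)$. By (iii) and \eqref{LEVELJ}, there are $h_T$ such that $\|h_T\|^2/2\le J(w)$ and $q_T(h_T)\to w$. Let $M=(\Phi^*(y)+\eta)/\eta$ and $U=\{\lambda:\sum_j|\lambda_j|\le M\}$. The inf-convolution of $\cC_{T,\ve}$ with $M|\cdot|$ is finite and convex, so it equals its biconjugate:
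$$
\inf_{y'}\bigl\{\cC_{T,\ve}(y')+M|y-y'|\bigr\}=\max_{\lambda\in U}\bigl\{\lambda\cdot y-\cC_{T,\ve}^*(\lambda)\bigr\}.
$$
The convergence in \eqref{DUAL} is uniform on $U$, so the right-hand side tends to $\max_U\{\lambda\cdot y-\Phi_\ve(\lambda)\}$. By monotonicity and compactness, this maximum decreases to $\max_U\{\lambda\cdot y-\Phi(\lambda)\}\le\Phi^*(y)$ as $\ve\downarrow0$. For small $\ve$ and large $T$, there is therefore $y_T$ such that
$$
\cC_{T,\ve}(y_T)+M|y-y_T|<\Phi^*(y)+\eta.
$$
In particular $|y-y_T|<\eta$, and $z_T=y_T+q_T(h_T)$ has the required properties.
\end{proof}

Let $F$ be closed, $R\ge1$ and $\delta=150R\ve$. By \eqref{UPPER} and Lemma \ref{L-LIMIT}(a),
$$
\limsup_{T\to\infty}\frac1T\log\dP(Z_T\in F)\le-\min\bigl\{R,\,I(\overline{F^\delta})\bigr\}.
$$
Since $I$ is good, $I(\overline{F^\delta})\to I(F)$ as $\ve\to0$. Letting then $R\to\infty$ gives the upper bound.

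Next let $I(z)<\infty$, $R=I(z)+1$ and $0<\eta<1$. By \eqref{LOWER} with $\Gamma=\{z_T\}$ and Lemma \ref{L-LIMIT}(b), for all small $\ve$,
$$
\liminf_{T\to\infty}\frac1T\log\dP\bigl(|Z_T-z|<2\eta+150R\ve\bigr)\ge-I(z)-\eta-6R\ve.
$$
As $\eta$ and $\ve$ are arbitrarily small, the lower bound follows. \qed

\subsection{Necessity in Theorem \ref{T-MAIN}}

The main point is that $K$ can be read from the rate function. At high levels, a change of covariance can be imitated by a change of mean.

\begin{lem}
\label{L-RECOVER}
Under (i), (ii) and (iii), the sets $\Delta_{1/r}\{I\le r\}$ converge to $K$ in Hausdorff distance as $r\to\infty$.
\end{lem}

\begin{proof}
We may again assume that $m=0$ and that \eqref{NORM} holds. Since $I\le J$, the set $\Delta_{1/r}\{I\le r\}$ contains $K$.

Conversely, let $r\ge1$ and $I(z)\le r$. By Lemma \ref{L-LIMIT}(b), we can fix $\ve$ such that, for all large $T$, there are $h\in H$ and an $\ve$-admissible $D$ with
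$$
|q_T(h)+\tau(D)-z|<2,\qquad\frac{\|h\|^2}2+\frac1T\tr\psi(D)<r+1.
$$
Write $D=D_1+D_2$, where $D_1$ retains the eigenvalues larger than $M=\sqrt r$. By \eqref{ELEM}, $\|D_2\|_2^2\le4(1+M)(r+1)T$. The Cauchy-Schwarz inequality then gives $|\tau(D_2)|\le4r^{3/4}$. Moreover, the first $\ell$ coordinates of $\tau(D_2)$ vanish.

Consider the random element $\wt h=h+T^{-1/2}D_1^{1/2}\xi$ of $H$. For $x>M$, we have $2\psi(x)\ge x\bigl(1-M^{-1}\log(1+M)\bigr)$. Hence
$$
\dE\bigl[q_T(\wt h)\bigr]=q_T(h)+\tau(D_1),\qquad
\frac12\dE\|\wt h\|^2\le r':=\frac{r+1}{1-M^{-1}\log(1+M)}.
$$
Since $\|D_1\|\le\ve^{-2}$ and $\|D_1\|_2^2\le\ve^{-2}\tr D_1\le2\ve^{-2}r'T$, formula \eqref{LAPLACE} shows that $\|\wt h\|^2$ and the coordinates of $q_T(\wt h)$ have variances $O(1/T)$. For large $T$, some realization therefore satisfies $\|\wt h\|^2/2\le r'+1$ and $|q_T(\wt h)-q_T(h)-\tau(D_1)|\le1$.

Letting $T\to\infty$, we find $w\in\Delta_{r'+1}K$ such that $|w_j-z_j|\le3$ for $j\le\ell$ and $|w_j-z_j|\le3+4r^{3/4}$ for $j>\ell$. Thus $\Delta_{1/r}z$ lies within $7r^{-1/4}$ of $\Delta_{(r'+1)/r}K$. This proves the lemma, because $(r'+1)/r\to1$.
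\end{proof}

Set
$$
s_T=\max_{1\le j\le k}\max\Bigl\{|m_{T,j}|,\ \|b_{T,j}\|,\ \|A_{T,j}\|,\ \frac{\|A_{T,j}\|_2}{\sqrt T}\Bigr\}.
$$

\begin{lem}
\label{L-EXTRACT}
Every sequence of values of $T$ tending to infinity along which $s_T$ is bounded has a subsequence along which (i), (ii) and (iii) hold.
\end{lem}

\begin{proof}
For $p\ge2$, we have $|T^{-1}\tr(A_{T,j_1}\cdots A_{T,j_p})|\le s_T^p$. A diagonal extraction gives (i) and (ii). The sets $K_T$ are uniformly bounded, and the non-empty compact subsets of a closed ball form a compact space for the Hausdorff distance. This gives (iii).
\end{proof}

Assume now that $(Z_T)$ satisfies an LDP with a good rate function $I$. We first show that $s_T$ is bounded for large $T$. Otherwise $s_T\to\infty$ along a sequence. By Lemma \ref{L-EXTRACT} and the sufficiency part, $Z_T/s_T$ satisfies along a subsequence an LDP with a rate function $\wt I$ of the form \eqref{RATE}, built from some $\wt m$, $\wt\Phi$ and $\wt K$. Since $I$ is good, $\dP(|Z_T|>\eta s_T)$ is superexponentially small for each $\eta>0$. Hence $\wt I$ is infinite away from the origin. By \eqref{RATE}, this forces $\wt m=0$, $\wt K=\{0\}$ and $\wt\Phi=0$. As $\phi(x)/x^2>0$, the corresponding measures $\mu_\lambda$ vanish. All the quantities in the definition of $s_T$ are then $o(s_T)$, which is absurd.

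By Lemma \ref{L-EXTRACT}, every sequence tending to infinity thus has a subsequence along which (i), (ii) and (iii) hold. By uniqueness of the rate function, the limits $m$, $\kappa_p$ and $K$ are related to $I$ by \eqref{RATE}. It remains to check that $I$ determines them. Lemma \ref{L-RECOVER} determines $K$, hence $J$. Since $K$ is bounded, $J^*$ is finite near the origin. For small $\lambda$,
$$
I^*(\lambda)-J^*(\lambda)=\lambda\cdot m+\Phi(\lambda)=\lambda\cdot m+\sum_{p\ge2}\frac{2^{p-1}}p\,\kappa_p(\lambda).
$$
As $\kappa_p$ is homogeneous of degree $p$, this determines $m$ and all the $\kappa_p$. The limits do not depend on the subsequence, and Theorem \ref{T-MAIN} is proved. \qed

\subsection{The convex case}

\begin{proof}[Proof of Corollary \ref{C-CONVEX}]
Let $\sigma(\lambda)=\max_{w\in K}\lambda\cdot w$. By (iii), the positive part of the top of the spectrum of $A_T(\lambda)$ tends to $\sigma(\lambda)/2$. By \eqref{LAPLACE},
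$$
L_T(\lambda)=\lambda\cdot m_T+\int\frac{\phi(x)}{x^2}\,\mu_{T,\lambda}(dx).
$$
This tends to $\lambda\cdot m+\Phi(\lambda)$ if $\sigma(\lambda)<1$, and it is eventually infinite if $\sigma(\lambda)>1$. On the other hand,
$$
I^*(\lambda)=\lambda\cdot m+\Phi(\lambda)+J^*(\lambda),\qquad J^*(\lambda)=\sup_{r\ge0}r\bigl(\sigma(\lambda)-1\bigr).
$$
So the convex functions $L$ and $I^*$ agree on the dense set $\{\sigma\ne1\}$ and are finite near the origin. Lemma \ref{L-DENSE} gives $L^*=I^{**}$.

If $K$ is convex, then so are its gauge $J$ and the inf-convolution $I$, whence $I=I^{**}$. If $I$ is convex, then $K$ is a limit of convex sets by Lemma \ref{L-RECOVER}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{T-GE}]
The vector $Z_T$ is purely quadratic, and each of its operators is a direct sum of $n$ identical blocks. By Lemma \ref{L-RANK}, $K_T$ is convex.

Suppose first that $L$ is finite near the origin. Let $(e_j)$ be the canonical basis of $\dR^k$. For some $a>0$, the numbers $L_T(\pm ae_j)$ are bounded above for large $T$. By \eqref{LAPLACE}, $\|A_{T,j}\|\le1/(2a)$ and
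$$
\pm a\,m_{T,j}\le L_T(\pm ae_j),\qquad
\frac{2a^2}T\|A_{T,j}\|_2^2\le L_T(ae_j)+L_T(-ae_j).
$$
Hence $s_T$ is bounded. By Lemma \ref{L-EXTRACT}, every sequence tending to infinity has a subsequence along which (i), (ii) and (iii) hold, with $K$ convex. Let $\wt L$ be the upper limit of $L_T$ along this subsequence. By Theorem \ref{T-MAIN} and Corollary \ref{C-CONVEX}, the LDP holds along it with the good rate function $\wt L^*$. Now $\wt L=L$ on a dense set, so $\wt L^*=L^*$ by Lemma \ref{L-DENSE}. The rate function does not depend on the subsequence, and the whole family satisfies the LDP.

In the general case, choose a point $\lambda_0$ at which $L_T$ converges and near which $L$ is finite. For large $T$, define
$$
d\wt\dP=\exp\bigl(T\lambda_0\cdot Z_T-TL_T(\lambda_0)\bigr)\,d\dP.
$$
Under $\wt\dP$, the noise is centered Gaussian with covariance $C=(\Id-2A_T(\lambda_0))^{-1}$. Thus $Z_T$ is again purely quadratic, with operators $C^{1/2}A_{T,j}C^{1/2}$, and its $n$ summands remain independent and identically distributed. Its normalized cumulant generating function is $L_T(\lambda_0+\cdot)-L_T(\lambda_0)$. By the first case, it satisfies under $\wt\dP$ the LDP with rate function $L^*(z)-\lambda_0\cdot z+L(\lambda_0)$. Undoing the change of probability on small balls, we obtain
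$$
\lim_{\eta\to0}\liminf_{T\to\infty}\frac1T\log\dP(|Z_T-z|<\eta)
=\lim_{\eta\to0}\limsup_{T\to\infty}\frac1T\log\dP(|Z_T-z|<\eta)=-L^*(z)
$$
for every $z$. This implies the weak LDP, by Theorem 4.1.11 of \cite{DZ98}.

We finally prove optimality. Since zero coordinates may be added, it suffices to take $k=(n+1)(n+2)/2$. Identify $\dR^k$ with the symmetric matrices of size $n+1$. Let $\xi^1,\xi^2,\dots$ be independent standard Gaussian vectors of $\dR^{n+1}$, and set
$$
Z_T=\frac1T\sum_{i=1}^{N_T}\xi^i(\xi^i)^\top,
$$
where $N_T=n$ if $\lfloor T\rfloor$ is even and $N_T=2n$ otherwise. In both cases $Z_T$ is a sum of $n$ independent and identically distributed purely quadratic vectors. If $\Id-2\lambda$ is positive definite, then
$$
L_T(\lambda)=-\frac{N_T}{2T}\log\det(\Id-2\lambda)\longrightarrow0,
$$
and otherwise $L_T(\lambda)=+\infty$. When $N_T=n$, the matrix $Z_T$ is singular. The rate function of a weak LDP would therefore be infinite on a neighborhood of $\Id$. When $N_T=2n\ge n+1$, Theorem \ref{T-MAIN} applies with $\Phi=0$ and $K=\{z\ge0:\tr z\le2\}$, and gives the finite rate $(n+1)/2$ at $\Id$. This contradicts the upper bound for a small closed ball centered at $\Id$.
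\end{proof}

\subsection{The two illustrations}

\begin{proof}[Proof of Corollary \ref{C-OU}]
The pair $(X_T^2/T,S_T/T)$ is purely quadratic. Let $2b<\theta^2$ and $\rho=\sqrt{\theta^2-2b}$. Changing the drift from $\theta$ to $\rho$ by Girsanov's formula, as in \cite{BR16}, gives
$$
\dE\bigl[\exp(aX_T^2+bS_T)\bigr]=e^{-\theta T/2}\Bigl(\cosh(\rho T)-\frac{2a+\theta}\rho\sinh(\rho T)\Bigr)^{-1/2}
$$
when the bracket is positive, and $+\infty$ otherwise. Thus $L_T(a,b)$ tends to $-(\theta+\rho)/2$ if $2a+\theta<\rho$, and to $+\infty$ if $2a+\theta>\rho$. If $2b>\theta^2$, the same expectation equals
$$
e^{-\theta T/2}\,\dE\Bigl[\exp\Bigl(\frac{2a+\theta}2B_T^2+\frac{2b-\theta^2}2\int_0^TB_t^2\,dt\Bigr)\Bigr].
$$
Testing the quadratic form on the path $\sin(\pi t/T)$ shows that this is infinite once $(2b-\theta^2)T^2>\pi^2$.

Theorem \ref{T-GE} therefore applies with $n=1$ and $k=2$. We have $L^*(u,y)=+\infty$ unless $u\ge0$ and $y>0$, in which case
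$$
L^*(u,y)=\frac12\sup_{\rho>0}\bigl\{(\rho-\theta)u+(\theta^2-\rho^2)y+\theta+\rho\bigr\}
=\theta+\frac{(1+u-2\theta y)^2}{8y}.
$$
Taking the square root of the first coordinate gives the weak LDP for $(|X_T|/\sqrt T,S_T/T)$. The result follows, because the law of $V_T$ is invariant under $(x,y)\mapsto(-x,y)$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{C-MA}]
Take $H=L^2([0,T],\dR^d)$ and extend $g$ by zero to $\dR$. The mean of the couple tends to $(0,\int gg^\top dt)$, which gives (i).

We have $q_T(h)=(f(T),\int_0^Tff^\top dt)$ with $f=g*h$. Since $g\in L^1\cap L^2$, the sets $K_T$ are uniformly bounded. If $T'>T$, delaying $h$ by $T'-T$ changes neither its norm nor its image. Hence $K_T$ increases with $T$ and converges to the closure of the union. This gives (iii) and the description of $J$.

For a symmetric matrix $\lambda$ and $p\ge2$, with $s_{p+1}=s_1$,
$$
\tr\bigl(A_T(\lambda)^p\bigr)=\int_{[0,T]^{2p}}\tr\Bigl(\prod_{i=1}^pg(t_i-s_i)^\top\lambda\,g(t_i-s_{i+1})\Bigr)\,ds\,dt.
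$$
The integrand is invariant under a common translation of all variables. By Young's inequality, it is integrable over $\dR^{2p-1}$ when $s_1$ is fixed. Dominated convergence and Fourier inversion give (ii), with
$$
\kappa_p(\lambda)=\frac1{2\pi}\int_\dR\tr\bigl((\wh g^*\lambda\wh g)^p\bigr)\,d\omega,
\qquad\text{so that}\qquad
\Phi(\lambda)=\frac1{2\pi}\int_\dR\tr\phi(\wh g^*\lambda\wh g)\,d\omega.
$$
By Plancherel's identity, $\Phi(\lambda)+\tr(\lambda\int gg^\top dt)=\Lambda(\lambda)$. As $\Phi$ does not depend on the variables dual to $X_T$, formula \eqref{RATE} reduces to the stated one.
\end{proof}

\section{Proof of the CI.}

Replacing $T$ by $RT$ and $b_j$ by $b_j/\sqrt R$ preserves the hypotheses of Theorem \ref{T-CI}. It changes $Z$ into $Z/R$, and $I_{T,\ve}$ into $z\mapsto I_{T,\ve}(Rz)/R$. We may therefore assume that $R=1$. Recall that $\log(2k)\le T\ve^4$ and $\ve\le1/2$.

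\subsection{The upper bound}

We first take $H=\dR^N$. Write $Z=F(\xi)$ with $F=F^{(1)}+F^{(2)}$, where
$$
F^{(1)}_j(x)=\frac{\langle b_j,x\rangle}{\sqrt T},\qquad
F^{(2)}_j(x)=\frac{\langle x,A_jx\rangle-\tr A_j}T.
$$
Let $E=F^{-1}(\Gamma)$ and $p=\dP(\xi\in E)$. We may assume that $p\ge e^{-T}$, since \eqref{UPPER} is trivial otherwise.

Let $W$ be a Brownian motion in $\dR^N$, let $\dQ=\dP(\,\cdot\mid W_1\in E)$, and set
$$
p_t(x)=\dP(x+W_1-W_t\in E).
$$
This function is smooth and positive on $[0,1)\times\dR^N$. The density of $\dQ$ on the past at time $t$ is $p_t(W_t)/p$. Hence, using Jensen's inequality for the second relation,
\begin{equation}
\label{MASS}
\dE_\dQ\Bigl[\frac p{p_t(W_t)}\Bigr]=1,\qquad\dE_\dQ\bigl[-\log p_t(W_t)\bigr]\le-\log p\le T.
\end{equation}
We shall build a competitor in \eqref{DEFIEPS} from the conditional law of the future of $W$ at a well chosen time.

\medskip
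\noindent\emph{Step 1. Conditional mean and covariance.}
Let $Y_t=(W_1-W_t)/\sqrt{1-t}$. Under $\dQ$ and given $W_t$, the law of $Y_t$ is the standard Gaussian law conditioned on a set of measure $p_t(W_t)$. Its relative entropy is therefore $-\log p_t(W_t)$. Denote its mean by $a_t$ and its covariance, which is positive definite, by $\Id+D_t$. Differentiating the heat kernel gives
$$
a_t=\sqrt{1-t}\,\nabla\log p_t(W_t),\qquad D_t=(1-t)\,\nabla^2\log p_t(W_t).
$$
Among all laws with a given mean and covariance, the Gaussian one has the smallest entropy relative to the standard Gaussian law. Thus
\begin{equation}
\label{MAXENT}
\frac{\|a_t\|^2}2+\tr\psi(D_t)\le-\log p_t(W_t).
\end{equation}

\medskip
\noindent\emph{Step 2. Choice of the time.}
The gradient commutes with the heat semigroup, so $\nabla p_t(W_t)$ is a bounded $\dP$-martingale on $[0,\ve]$. Consequently $u_t=\nabla\log p_t(W_t)$ is a continuous $\dQ$-martingale on this interval. By \eqref{MASS} and \eqref{MAXENT},
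$$
\dE_\dQ\|u_\ve\|^2\le\frac{2T}{1-\ve}\le4T.
$$
By It\^o's formula, the quadratic variations of the coordinates of $u$ add up to $\int_0^t\|\nabla^2\log p_s(W_s)\|_2^2\,ds$. This also holds under $\dQ$, by absolute continuity. It follows that
$$
\int_0^\ve\dE_\dQ\|D_s\|_2^2\,ds\le4T.
$$
We can therefore fix a deterministic $t\in[\ve/2,\ve]$ such that
\begin{equation}
\label{HS}
\dE_\dQ\|D_t\|_2^2\le\frac{8T}\ve.
\end{equation}

\medskip
\noindent\emph{Step 3. The past and the future both reveal $F(W_1)$.}
Let $U=W_t/\sqrt t$ and $\zeta=\sqrt{1-t}\,U-\sqrt t\,Y_t$. Under $\dP$, the vector $\zeta$ is standard Gaussian and independent of $W_1$. The same is true under $\dQ$, which only conditions on $W_1$. Moreover
$$
U=\sqrt t\,W_1+\sqrt{1-t}\,\zeta,\qquad Y_t=\sqrt{1-t}\,W_1-\sqrt t\,\zeta.
$$
Let $G_j=2\langle A_jW_1,\zeta\rangle/T$. Whenever $\alpha^2+\beta^2=1$,
$$
F^{(2)}(\alpha W_1+\beta\zeta)=\alpha^2F^{(2)}(W_1)+\alpha\beta\,G+\beta^2F^{(2)}(\zeta).
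$$
Define
$$
\wh Z=\frac{F^{(1)}(U)}{\sqrt t}+\frac{F^{(2)}(U)}t,\qquad
\Xi=|F^{(1)}(\zeta)|+|F^{(2)}(\zeta)|+|G|.
$$
The vector $\wh Z$ is a function of $W_t$. The above identities and $1-\sqrt{1-t}\le t$ give
\begin{equation}
\label{ERRORS}
|\wh Z-F(W_1)|\le\frac\Xi t,\qquad
|F(Y_t)-F(W_1)|\le t\bigl(|F^{(1)}(W_1)|+|F^{(2)}(W_1)|\bigr)+\Xi.
\end{equation}

By \eqref{NORM}, \eqref{LAPLACE} and \eqref{ELEM}, Lemma \ref{L-MAX} applies to $F^{(1)}(\xi)$ and $F^{(2)}(\xi)$ with $v=2$ and any $s\le1/4$. Take $s=\ve^2$ without conditioning, and then $s=1/4$ with the event $\{W_1\in E\}$. For $i=1,2$, we get
$$
\dE_\dQ|F^{(i)}(\zeta)|\le3\ve^2,\qquad\dE_\dQ|F^{(i)}(W_1)|\le\frac12+4(\ve^4+1)\le5.
$$
The operators $A_j^2$ also satisfy \eqref{NORM}, and $\|A_jx\|^2=A_j^2[x]+\|A_j\|_2^2$. The second bound applied to them gives $\dE_\dQ\max_j\|A_jW_1\|^2\le6T$. Given $W_1$, the vector $G$ is centered Gaussian, so Lemma \ref{L-MAX} yields
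$$
\dE_\dQ|G|\le\frac2T\sqrt{6T}\sqrt{2\log(2k)}\le7\ve^2.
$$
Thus $\dE_\dQ[\Xi]\le13\ve^2$, and \eqref{ERRORS} becomes
\begin{equation}
\label{ERRORS2}
\dE_\dQ|\wh Z-F(W_1)|\le26\ve,\qquad\dE_\dQ|F(Y_t)-F(W_1)|\le17\ve.
\end{equation}

\medskip
\noindent\emph{Step 4. Construction of the competitor.}
Let $h=a_t/\sqrt T$ and
$$
z=\dE_\dQ\bigl[F(Y_t)\mid W_t\bigr]=q(h)+\tau(D_t).
$$
Since $\wh Z$ is a function of $W_t$, Jensen's inequality and \eqref{ERRORS2} give
$$
\dE_\dQ|z-\wh Z|\le\dE_\dQ|F(Y_t)-\wh Z|\le43\ve,
\qquad\text{whence}\qquad\dE_\dQ|z-F(W_1)|\le69\ve.
$$
Let $D$ be obtained from $D_t$ by replacing each eigenvalue $x$ with $\min(x,\ve^{-2})$, and let $z'=q(h)+\tau(D)$. The operator $D$ is $\ve$-admissible and $\tr\psi(D)\le\tr\psi(D_t)$. By \eqref{MAXENT},
\begin{equation}
\label{COMPETITOR}
p_t(W_t)\le\exp\bigl(-TI_{T,\ve}(z')\bigr).
\end{equation}
Since $(x-\ve^{-2})_+\le\ve^2x^2/4$ and $\|A_j\|\le1$, we deduce from \eqref{HS} that
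$$
\dE_\dQ|z-z'|\le\frac{\ve^2}{4T}\,\dE_\dQ\|D_t\|_2^2\le2\ve.
$$
Hence $\dE_\dQ|z'-F(W_1)|\le71\ve$. As $F(W_1)\in\Gamma$ under $\dQ$, Markov's inequality shows that $z'\in\Gamma^{143\ve}$ with $\dQ$-probability strictly larger than $1/2$. By \eqref{MASS}, $p\le2p_t(W_t)$ with $\dQ$-probability at least $1/2$. These two events intersect, and \eqref{COMPETITOR} gives
$$
p\le2\exp\bigl(-TI_{T,\ve}(\Gamma^{143\ve})\bigr).
$$
This proves \eqref{UPPER} in finite dimension, with $143$ in place of $150$.

\medskip
\noindent\emph{Step 5. Infinite dimension.}
Let $\Pi$ be the projection on the first $N$ vectors of an orthonormal basis of $H$, and let $Z^N$ be built from $\Pi b_j$ and $\Pi A_j\Pi$. These coefficients satisfy \eqref{NORM}. The function \eqref{DEFIEPS} associated with them on the range of $\Pi$ is at least $I_{T,\ve}$, because $h$ and $D$ can be extended by zero. We have
$$
\dP(Z\in\Gamma)\le\dP(Z^N\in\Gamma^\ve)+\dP\bigl(|Z-Z^N|\ge\ve\bigr).
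$$
The first term is bounded by the finite-dimensional result, and the second one tends to zero as $N\to\infty$. Since $144\le150$, \eqref{UPPER} follows. \qed

\subsection{The lower bound}

Let $h\in H$ and an $\ve$-admissible $D$ be such that
$$
z=q(h)+\tau(D)\in\Gamma,\qquad c=\frac{\|h\|^2}2+\frac1T\tr\psi(D)\le2.
$$
By assumption, $c$ can be taken arbitrarily close to $I_{T,\ve}(\Gamma)$. Let $C=\Id+D$. By \eqref{ELEM},
\begin{equation}
\label{BOUNDS}
\|h\|\le2,\qquad\|C\|\le\frac5{4\ve^2},\qquad\|D\|_2^2\le\frac5{\ve^2}\tr\psi(D)\le\frac{10T}{\ve^2}.
\end{equation}
Let $\wt\dP$ be the probability under which $\xi=\sqrt Th+C^{1/2}\zeta$, with $\zeta$ a white noise. Only finitely many directions are modified, so $\wt\dP$ is equivalent to $\dP$. Direct computation gives
\begin{equation}
\label{DENSITY}
\log\frac{d\wt\dP}{d\dP}=Tc+\sqrt T\langle C^{1/2}h,\zeta\rangle+\frac12D[\zeta]
\end{equation}
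and
$$
Z_j-z_j=\frac1{\sqrt T}\langle\wt b_j,\zeta\rangle+\frac1T\wt A_j[\zeta],
\qquad\wt b_j=C^{1/2}(b_j+2A_jh),\quad\wt A_j=C^{1/2}A_jC^{1/2}.
$$
We have $\|\wt A_j\|_2^2=\tr((CA_j)^2)\le\|CA_j\|_2^2$ and $\|CA_j\|_2\le\|A_j\|_2+\|D\|_2$. Hence \eqref{BOUNDS} gives
$$
\|\wt b_j\|\le\frac{5\sqrt5}{2\ve},\qquad\|\wt A_j\|\le\frac5{4\ve^2},\qquad\|\wt A_j\|_2\le\frac{4\sqrt T}\ve.
$$
Apply the Gaussian case of Lemma \ref{L-MAX} to the linear terms. Apply its first part to the quadratic terms, with $s=\ve^3/4$ and $v=32/\ve^2$, which is allowed since $s\|\wt A_j\|\le1/4$. We obtain
$$
\wt\dE|Z-z|\le8\ve+12\ve=20\ve.
$$
In particular, $\wt\dP(Z\notin\Gamma^{150\ve})\le1/4$.

By \eqref{LAPLACE} and \eqref{BOUNDS}, the variance of \eqref{DENSITY} under $\wt\dP$ is
$$
T\langle h,Ch\rangle+\frac12\|D\|_2^2\le\frac{5Tc}{2\ve^2}\le\frac{5T}{\ve^2}.
$$
By Chebyshev's inequality, \eqref{DENSITY} exceeds $T(c+6\ve)$ with $\wt\dP$-probability at most
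$$
\frac5{36T\ve^4}\le\frac5{36\log2}<\frac14.
$$
With $\wt\dP$-probability at least $1/2$, we thus have both $Z\in\Gamma^{150\ve}$ and $d\dP/d\wt\dP\ge\exp(-T(c+6\ve))$. Therefore
$$
\dP(Z\in\Gamma^{150\ve})\ge\frac12\exp\bigl(-T(c+6\ve)\bigr).
$$
Letting $c$ decrease to $I_{T,\ve}(\Gamma)$ gives \eqref{LOWER}, and Theorem \ref{T-CI} is proved. \qed

\end{document}
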